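# QSMD: Sharp Minimax Constants for Continuum-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximizing an unknown Lipschitz or Hölder function from noisy evaluations is the basic nonparametric bandit problem. Its minimax rates are classical, but its minimax constants have remained unknown. We determine the exact constant of the optimization error in every dimension, when the failure probability $\delta$ tends to zero at any subexponential speed. On the interval we also determine the exact constant of the cumulative regret. For $L$-Lipschitz means and rewards in $[0,1]$, the minimax regret at confidence $1-\delta$ is asymptotic to $(\frac34LT^2\log\frac1\delta)^{1/3}$. Against adaptive adversaries, the minimax expected regret is asymptotic to $(\frac14LT^2\log T)^{1/3}$. Both are attained by QSMD, an algorithm that smooths each reward over the quantiles of its own sampling distribution. In higher dimensions the corresponding regret formulas are correct to within five percent, and the high-confidence formula is not always exact.

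## 1 Introduction

A continuum-armed bandit is a game of $T$ rounds on $\mathcal X=[0,1]^d$. Fix $L>0$, $\beta\in(0,1]$ and a $q$-norm $\|\cdot\|$ with $1\le q\le\infty$. Let $\mathcal F$ be the class of functions $f:\mathcal X\to[0,1]$ with $|f(x)-f(y)|\le L\|x-y\|^\beta$.

In round $t$, the environment assigns to each point a reward distribution on $[0,1]$, with mean function $f_t\in\mathcal F$. The learner simultaneously chooses $x_t$ and observes a reward $Y_t$ drawn at that point. The environment is *stochastic* if the distributions never change, *oblivious* if they are fixed in advance, and *adaptive* if they may depend on earlier rounds. The regret is
$$R_T=\max_{x\in\mathcal X}\sum_{t=1}^T\big(f_t(x)-f_t(x_t)\big).$$
In a stochastic environment with mean $f$, the learner may instead be asked for a final point $\hat x$. Its *optimization error* is $\max f-f(\hat x)$.

We study the following minimax values.

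- $\mathfrak E(T,\delta)$ is the infimum of the optimization errors that a learner can guarantee with probability $1-\delta$ in every stochastic environment.
- $\mathfrak R_{\rm sto}(T,\delta)$ and $\mathfrak R_{\rm obl}(T,\delta)$ are the same quantity for the regret, in stochastic and in oblivious environments.
- $\mathfrak R_{\rm ad}(T)$ is the minimax value of $\mathbb ER_T$ over adaptive environments.

The model goes back to Agrawal (1995). For Lipschitz functions on the interval, Kleinberg (2004) proved an $O(T^{2/3}\log^{1/3}T)$ regret bound and showed that the exponent $2/3$ is optimal. Later work found the rates in all dimensions (Kleinberg et al., 2008; Bubeck et al., 2011a,b). In nonparametric regression, the theory goes beyond rates to exact constants (Korostelev, 1993; Donoho, 1994). To our knowledge, no such constant was known for any of the values above, even when $d=\beta=1$.

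**Main Contributions.** Let $p=d/\beta$, let $V$ be the volume of the unit ball, and define
$$\varepsilon=\varepsilon(T,\ell)=\left(\frac{(p+1)(p+2)L^p}{4V}\cdot\frac{\ell}{T}\right)^{1/(p+2)}.\tag{1}$$
With $\ell=\log(1/\delta)$, we prove that $\mathfrak E\sim\varepsilon$ in every dimension, and that $\mathfrak R_{\rm sto}\sim\mathfrak R_{\rm obl}\sim T\varepsilon$ when $d=1$. With $\ell=\frac p{p+2}\log T$, we prove that $\mathfrak R_{\rm ad}\sim T\varepsilon$ when $d=1$.

The regret bounds come from Quantile-Smoothed Mirror Descent (QSMD). It rests on one observation: if a kernel is applied to quantiles rather than to positions, then no sampling distribution has larger average bias or variance than the uniform one. For $d\ge2$ we determine the regret only up to a factor below $1.05$. Table 1 summarizes the results.

*Table 1. Asymptotic ratio of upper to lower bounds. "Earlier" is the best that we know of.*

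| Criterion | Dimension | Earlier | Here | Reference |
|---|---|---|---|---|
| Regret at confidence $1-\delta$ | $1$ | a constant at best | $1$ | Theorem 1 |
| Expected regret, adaptive | $1$ | $(\log T)^{1/(p+2)}$ | $1$ | Theorem 2 |
| Optimization error | any | a constant at best | $1$ | Theorem 3 |
| Both regret criteria | $\ge2$ | as for $d=1$ | $<1.05$ | Theorem 4 |

**Notations.** The norm and $d,\beta,L$ are fixed. Limits are taken as $\ell\to\infty$ and $\ell/T\to0$, with no other relation between $\ell$ and $T$. Asymptotic estimates are uniform over learners and environments. We put
$$\rho(z)=L\|z\|^\beta,\qquad \phi_a=(a-\rho)_+,\qquad h=(\varepsilon/L)^{1/\beta},\qquad k=\phi_\varepsilon\Big/\!\int\phi_\varepsilon .$$
Thus $k$ is a probability density on the ball of radius $h$. We write $b_0=\int k\rho$ and $v_0=\int k^2$. The map $\Pi:\mathbb R^d\to\mathcal X$ clips each coordinate to $[0,1]$, and it does not increase distances.

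## 2 Related Work

Most algorithms for this problem use a fixed or adaptive discretization (Kleinberg, 2004; Auer et al., 2007; Kleinberg et al., 2008; Podimata and Slivkins, 2021). For optimization, Wang et al. (2018) obtain local minimax rates. Zhao (2026) gives instance-dependent bounds for certified Lipschitz optimization, including the exact complexity as $\delta\to0$ for a fixed function and accuracy. Our results concern a fixed budget and the worst case over functions, and $\delta$ may decrease arbitrarily slowly compared with the accuracy.

For $K$ unrelated arms, Hassidim et al. (2020) obtain the sample complexity $\frac K{2\varepsilon^2}\log\frac1\delta$ when $K$ is large and $\delta\ge1/K$. Our optimization algorithm follows their pattern of one expensive screening stage and a cheap final selection. The kernel $k$ is the optimal recovery kernel of Korostelev (1993) and Donoho (1994).

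QSMD uses several known tools. Its update is INF (Audibert and Bubeck, 2009) in mirror descent form (Audibert et al., 2014), and its variance bonus comes from Exp3.P (Auer et al., 2002). Kernel-smoothed reward estimates appear in Bubeck et al. (2017) and Krishnamurthy et al. (2020). As in the analyses of MOSS (Audibert and Bubeck, 2009) and clipped Thompson sampling (Jin et al., 2020), we avoid a union bound by charging only for underestimation of the optimal arm. The new ingredient is the smoothing in quantiles.

## 3 Quantile-Smoothed Mirror Descent Algorithm

### 3.1 General smoothing strategy

Split $\mathcal X$ into $N=\lceil T^{1/(2\beta+d)}\rceil^d$ congruent cubes, and let $\mathcal G$ be the set of their centers. Let $\pi$ be a positive probability vector on $\mathcal G$.

A *smoothing* of $\pi$ is a pair of random variables $(G,U)$ with $G\sim\pi$, together with a map $u\mapsto x(u)\in\mathcal X$. The learner draws only $U$ and plays $x(U)$. Define
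$$w_g(u)=\frac{\mathbb P(G=g\mid U=u)}{\pi(g)},\qquad b_g=\mathbb E\big[w_g(U)\rho(g-x(U))\big],\qquad v_g=\mathbb E\,w_g(U)^2 .$$
By construction,
$$\mathbb E\,w_g(U)=1,\qquad \sum_g\pi(g)w_g(U)=1,\qquad \sum_g\pi(g)b_g=\mathbb E\rho(G-x(U)).\tag{2}$$
The smoothing has *type* $(b,v,W)$ if
$$\sum_g\pi(g)b_g\le b,\qquad \sum_g\pi(g)v_g\le v,\qquad w_g\le W\ \text{ for all }g.$$

**Algorithm 1 (Smoothed mirror descent).**

*Input:* $T$, $\ell$, and a rule giving every $\pi$ a smoothing of type $(b,v,W)$.

*Initialization:* let $\pi_1$ be uniform, $\eta=T^{-1/2}$ and $\lambda=\sqrt{8\ell/(vT)}$.

For $t=1,\dots,T$:

1. Form the smoothing of $\pi_t$ and its quantities $w_g,b_g,v_g$. Draw $U_t$, play $x_t=x(U_t)$ and observe $Y_t$.
2. For $g\in\mathcal G$, set $s_t(g)=w_g(U_t)(Y_t-\frac12)+b_g+\frac\lambda8e^{\lambda W/2}v_g$.
3. Set $\pi_{t+1}(g)=\big(\pi_t(g)^{-1/2}-\eta s_t(g)+\nu_t\big)^{-2}$. Here $\nu_t$ is the unique number for which all the brackets are positive and $\pi_{t+1}$ sums to one.

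### 3.2 Smoothing in quantiles

Let $d=1$ and $h\le1/2$. Let $Q:[0,1]\to\mathcal G$ be the nondecreasing quantile function of $\pi$. Draw $S$ uniformly from $[0,1]$ and $Z$ independently with density $k$. Let $U$ be $S+Z$ reflected into $[0,1]$ at the endpoints, and set
$$G=Q(S),\qquad x(U)=Q(U).$$
QSMD is Algorithm 1 with this smoothing. The variable $U$ is uniform, so QSMD plays $x_t\sim\pi_t$. Each reward is shared over a short distance where $\pi_t$ is concentrated and over a long distance where it is sparse.

## 4 Theoretical Analysis

### 4.1 Regret on the interval

**Theorem 1 (Minimax optimality of QSMD).** Let $d=1$ and $\ell=\log(1/\delta)$. Suppose that $\delta\to0$ and $\ell/T\to0$. Then
$$\mathfrak R_{\rm sto}(T,\delta)=(1+o(1))T\varepsilon\qquad\text{and}\qquad\mathfrak R_{\rm obl}(T,\delta)=(1+o(1))T\varepsilon ,$$
and QSMD attains both values.

**Remark 1.** For $\beta=1$, formula (1) reads $\varepsilon=(3L\ell/(4T))^{1/3}$. The usual reduction to $K$ unrelated arms does not give this constant. It adds a discretization error $L/(2K)$ to a finite-armed error $\sqrt{K\ell/(2T)}$, and this sum is at least $(9/4)^{1/3}\varepsilon$ for every $K$.

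Against an adaptive adversary, the same algorithm is exactly optimal in expectation.

**Theorem 2.** Let $d=1$ and $\ell=\frac p{p+2}\log T$. Then $\mathfrak R_{\rm ad}(T)=(1+o(1))T\varepsilon$, and QSMD attains this value. In particular, for $\beta=1$,
$$\mathfrak R_{\rm ad}(T)=(1+o(1))\,(L/4)^{1/3}\,T^{2/3}\log^{1/3}T .$$

### 4.2 Optimization and regret in any dimension

Put $\gamma=1/\log\min\{\ell,1/h\}$ and $m=\lceil\gamma^{d+4}h^{-d}\rceil$. Let $\mathcal G'$ consist of the centers of $\lceil1/(\gamma h)\rceil^d$ congruent cubes that partition $\mathcal X$.

**Algorithm 2 (Kernel screening).**

1. For $t\le T_1=\lfloor(1-\gamma)T\rfloor$, draw $z_t$ uniformly from $[-h,1+h]^d$ and play $\Pi(z_t)$.
2. With $A=(1+2h)^d$, compute $\hat f(g)=\frac12+\frac A{T_1}\sum_{t\le T_1}k(z_t-g)(Y_t-\frac12)$ for $g\in\mathcal G'$.
3. Let $\hat S$ contain the $m$ points with the largest $\hat f$. The *finalists* are the points of $\mathcal G'$ within sup-distance $2h$ of $\hat S$.
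4. Run Median Elimination (Even-Dar et al., 2006) on the finalists, with accuracy $\gamma\varepsilon$ and failure probability $\delta/3$. Return its output.

**Theorem 3.** Let $d\ge1$ and $\ell=\log(1/\delta)$. Suppose that $\delta\to0$ and $\ell/T\to0$. Then $\mathfrak E(T,\delta)=(1+o(1))\varepsilon$, and Algorithm 2 attains this value.

For Lipschitz functions, the budget needed for accuracy $\varepsilon$ is therefore asymptotic to
$$\frac{(d+1)(d+2)}{4V}\cdot\frac{L^d\log(1/\delta)}{\varepsilon^{d+2}}.$$

**Theorem 4.** Let $d\ge2$ and $\kappa=\big(\frac12(\frac{p+2}{p+1})^{p+1}\big)^{1/(p+2)}$.

(a) Take $\ell$ as in Theorem 1 for $\mathfrak R_{\rm sto}$ and $\mathfrak R_{\rm obl}$, and as in Theorem 2 for $\mathfrak R_{\rm ad}$. Each of the three values lies between $(1-o(1))T\varepsilon$ and $(\kappa+o(1))T\varepsilon$. Moreover, $\kappa<1.05$.

(b) For $d=2$, $\beta=1$ and the sup norm, there is $c_0>0$ such that eventually $\mathfrak R_{\rm sto}(T,\delta)\ge(1+c_0)T\varepsilon$.

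**Remark 2.** Part (b) shows that the restriction to $d=1$ in Theorem 1 cannot be dropped. On the interval, average regret and optimization error have the same minimax constant. On the square with the sup norm, they do not.

## 5 Proof of the Minimax Optimality of QSMD

This section proves Theorem 1 from five lemmas. The other theorems are proved in Appendix A and the lemmas in Appendix B. The first lemma explains formula (1).

**Lemma 1.** We have
$$\int\phi_a=\frac{Va^{p+1}}{(p+1)L^p},\qquad\int\phi_a^2=\frac{2Va^{p+2}}{(p+1)(p+2)L^p}.$$
Consequently, $k(0)=(p+1)/(Vh^d)$, $v_0\asymp h^{-d}$, $T\varepsilon^2h^d\asymp\ell$, and
$$2T\int\phi_\varepsilon^2=\ell,\qquad b_0+\sqrt{v_0\ell/(2T)}=\varepsilon .$$

The next lemma is the only step that needs $d=1$.

**Lemma 2.** For every $\pi$, the smoothing of Section 3.2 has type $\big(b_0,\ v_0+2(p+1),\ (p+1)/h\big)$.

**Lemma 3.** For random variables $w\in[0,W]$ and $Y\in[0,1]$, and any $\lambda>0$,
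$$\log\mathbb E\,e^{-\lambda w(Y-1/2)}\le-\lambda\,\mathbb E\big[w(Y-\tfrac12)\big]+\tfrac{\lambda^2}8e^{\lambda W/2}\,\mathbb Ew^2 .$$

**Lemma 4.** Suppose that $T\ge4W$, $|s_t(g)|\le W$ and $\sum_g\pi_t(g)|s_t(g)|\le1$ in every round. Then, for every $g\in\mathcal G$,
$$\sum_t\big(s_t(g)-\langle\pi_t,s_t\rangle\big)\le2\sqrt T\big(\sqrt N+\sqrt W\big).$$

The lower bound uses a change of measure in the style of Lai and Robbins (1985).

**Lemma 5.** Let $f_0$ and $(f_\theta)$ be means of Bernoulli environments, all uniformly within $o(1)$ of $1/2$. Under $\mathbb P_0$, run the learner on $f_0$ and draw $\theta$ independently from any prior. Put $I=2\sum_t(f_\theta-f_0)(x_t)^2$. Let $\mathcal E$ be an event depending on $\theta$ and the history, and suppose that for a constant $c>0$,
$$\mathbb P_0\big(\mathcal E,\ I\le(1-c)\ell\big)\ge c .$$
Then eventually there is a $\theta$ for which $\mathcal E$ has probability greater than $e^{-\ell}$ when the learner is run on $f_\theta$.

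*Proof of Theorem 1.* We argue in general dimension, for later use. Consider Algorithm 1 with any type satisfying
$$b=O(\varepsilon),\qquad v\asymp h^{-d},\qquad 1\le Wh^d=o(\min\{\ell,1/\varepsilon\}).\tag{3}$$
By Lemma 1, $\lambda\asymp\varepsilon h^d$. Hence $\lambda W\to0$, $\lambda v=O(\varepsilon)$ and $W=o(T\varepsilon^2)$. Also,
$$\frac{\lambda v}8=\frac\ell{\lambda T}=\frac12\sqrt{\frac{v\ell}{2T}}.\tag{4}$$
Define the underestimation at $g$ by $D_g=\sum_t\big(f_t(g)-\frac12-s_t(g)\big)$.

**Bounding the underestimation.** Let $\mathbb E_t$ denote expectation given the past and the environment's choice in round $t$. The Hölder condition and (2) give
$$\mathbb E_t\big[w_g(U_t)(Y_t-\tfrac12)\big]=\mathbb E_t\big[w_g(U_t)(f_t(x_t)-\tfrac12)\big]\ge f_t(g)-\tfrac12-b_g .$$
By Lemma 3, $\mathbb E_t\exp\big(\lambda(f_t(g)-\frac12-s_t(g))\big)\le1$. So in every adaptive environment,
$$\mathbb E\,e^{\lambda D_g}\le1\qquad\text{for each }g\in\mathcal G.\tag{5}$$

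**Bounding the scores.** We have $b_g\le Ld$, $v_g\le W$ and $W\to\infty$, so eventually $|s_t(g)|\le W$. By (2),
$$\sum_g\pi_t(g)|s_t(g)|\le\tfrac12+O(\varepsilon),\qquad\langle\pi_t,s_t\rangle\le Y_t-\tfrac12+b+(1+o(1))\frac{\lambda v}8 .$$
Thus Lemma 4 applies. Its right side is $o(T\varepsilon)$, because $W=o(T\varepsilon^2)$ and
$$\sqrt{NT}=O\big(T^{1-1/(p+2)}\big)=O\big(T\varepsilon\,\ell^{-1/(p+2)}\big).$$
Replacing $x\in\mathcal X$ by its nearest grid point $g(x)$ changes $\sum_tf_t(x)$ by $O(T^{1-1/(p+2)})$ as well. Therefore, on every sample path and for every $x$,
$$\sum_t\big(f_t(x)-f_t(x_t)\big)\le D_{g(x)}+\sum_t\big(Y_t-f_t(x_t)\big)+T\Big(b+\frac{\lambda v}8\Big)+o(T\varepsilon),\tag{6}$$
where the last term is deterministic.

**The upper bound.** In an oblivious environment, a maximizer $x^*$ of $\sum_tf_t$ can be fixed in advance. By (5), $D_{g(x^*)}\le(\ell+\log2)/\lambda$ with probability at least $1-\delta/2$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$,
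$$\sum_t\big(Y_t-f_t(x_t)\big)\le O(\sqrt{T\ell})=O(T\varepsilon h^{d/2})=o(T\varepsilon).$$
With (4) and (6), we obtain with probability at least $1-\delta$ that
$$R_T\le T\Big(b+\sqrt{v\ell/(2T)}\Big)+o(T\varepsilon).\tag{7}$$
For $d=1$, the type in Lemma 2 satisfies (3), with $b=b_0$ and $v=(1+o(1))v_0$. By Lemma 1, the right side of (7) is $(1+o(1))T\varepsilon$.

**The lower bound, in any dimension.** Fix $\alpha\in(0,1/2)$ and let $a=(1-\alpha)\varepsilon$. Take $f_0=\frac12$ and $f_\theta=\frac12+\phi_a(\cdot-\theta)\in\mathcal F$, with $\theta$ uniform on $\mathcal X$. For every history, the average of $I$ over $\theta$ is at most
$$2T\int\phi_a^2=(1-\alpha)^{p+2}\ell\le(1-\alpha)^2\ell .$$
By Markov's inequality, $\mathbb P_0(I\le(1-\alpha)\ell)\ge\alpha$.

Let $\mathcal E$ be the event that $\frac1T\sum_t\phi_a(x_t-\theta)\le\alpha a$. The left side has average at most $\int\phi_a=o(a)$ over $\theta$, so $\mathbb P_0(\mathcal E)\to1$. Lemma 5 applies with $c=\alpha/2$. Hence, for some $\theta$, the regret is at least $(1-\alpha)^2T\varepsilon$ with probability greater than $\delta$. Since $\alpha$ is arbitrary and $\mathfrak R_{\rm sto}\le\mathfrak R_{\rm obl}$, the theorem follows. ∎

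## 6 Conclusion and Future Work

We found the exact minimax constant for high-confidence optimization of Hölder functions in every dimension, and the exact constants for two regret criteria on the interval.

Several cases remain open. For regret with $d\ge2$, we only locate the constant within five percent. We do not obtain exact constants for fixed $\delta$, for expected loss in stochastic environments, or for $\beta>1$. Our lower bounds use Bernoulli rewards, so they do not cover noiseless feedback. Finally, our algorithms need $L$, $\beta$, $T$ and $\ell$ as inputs, and the exact price of adapting to them is unknown.

## A Proofs of Theorems

### A.1 Proof of Theorem 2

We again argue in general dimension, now with $\ell=\frac p{p+2}\log T$.

**The upper bound.** We have $\log N=\ell+O(1)$. By (5) and Jensen's inequality, $\mathbb E\max_gD_g\le(\log N)/\lambda$. Maximize (6) over $x$ and take expectations. By (4), $\mathbb ER_T$ is at most the right side of (7). For QSMD this is $(1+o(1))T\varepsilon$.

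**The adversary.** Fix $\alpha\in(0,1/2)$ and let $a=(1-\alpha)\varepsilon$. Partition $\mathcal X$ into $K=\lfloor1/(h\ell)\rfloor^d$ congruent cubes, so that $\log K=(1+o(1))\ell$. Let $\Theta_j$ consist of the points of cube $j$ at sup-distance at least $h$ from its boundary. Its volume is $|\Theta_j|=(1-o(1))/K$.

Independently for each cube, mark it with probability $\alpha$ and draw $\theta_j$ uniformly from $\Theta_j$. Put $n=\lceil(1+\alpha)T/K\rceil$. A cube is *open* while it has been played fewer than $n$ times. Rewards are Bernoulli with mean
$$f_t=\tfrac12+\sum_{j\text{ marked and open}}\phi_a(\cdot-\theta_j).$$
The summands have disjoint supports, so their sum equals their maximum and $f_t\in\mathcal F$.

The learner gains at most $an$ from each marked cube. Hence
$$\mathbb E\sum_t\big(f_t(x_t)-\tfrac12\big)\le\alpha Kan\le(2\alpha+o(1))aT.\tag{8}$$
Say that a cube *survives* if it is still open after round $T$. At least $K-T/n\ge\alpha K/2$ cubes survive. We show that some marked cube survives with probability $1-o(1)$.

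**The posterior.** Let $\mathcal T_j$ be the set of rounds in which cube $j$ is played while open, and put $\xi_t=4Y_t-2$. The sets $\mathcal T_j$ are determined by the history, so the likelihood factorizes over cubes. Given the history, the marks are therefore independent. Cube $j$ is marked with probability
$$\frac{\alpha\Lambda_j}{1-\alpha+\alpha\Lambda_j}\ge\alpha\min\{1,\Lambda_j\},\qquad\Lambda_j=\frac1{|\Theta_j|}\int_{\Theta_j}\prod_{t\in\mathcal T_j}\big(1+\xi_t\phi_a(x_t-\theta)\big)\,d\theta .$$

For $t\in\mathcal T_j$, let $m_t\ge0$ be the average of $\phi_a(x_t-\theta)$ over $\theta\in\Theta_j$. Put $M_j=\sum_{t\in\mathcal T_j}\xi_tm_t$. Apply Jensen's inequality and the estimate $\log(1+u)\ge u-(\frac12+o(1))u^2$ for $u=o(1)$. Eventually,
$$\log\Lambda_j\ge M_j-(2+o(1))\frac{n\int\phi_a^2}{|\Theta_j|}=M_j-(1+\alpha+o(1))(1-\alpha)^{p+2}\ell\ge M_j-(1-\alpha)\ell .$$

By Cauchy–Schwarz, $\sum_{t\in\mathcal T_j}m_t^2\le n\int\phi_a^2/|\Theta_j|=O(\ell)$. Each $\xi_t$ has nonnegative conditional mean, so $M_j$ is at least the final value of a centered martingale with variance $O(\ell)$. Chebyshev's inequality gives $\mathbb P(M_j<-\alpha\ell/2)=O(1/\ell)$. By Markov's inequality, with probability $1-o(1)$ this happens for at most $\alpha K/4$ cubes.

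On such histories, at least $\alpha K/4$ surviving cubes have $\Lambda_j\ge e^{-(1-\alpha/2)\ell}$. The conditional probability that none of them is marked is at most
$$\exp\big(-\tfrac14\alpha^2Ke^{-(1-\alpha/2)\ell}\big)=o(1).$$
If a marked cube $j$ survives, then $\sum_t(f_t(\theta_j)-\frac12)=aT$. Since $f_t\ge\frac12$ always, (8) gives $\mathbb ER_T\ge(1-2\alpha-o(1))(1-\alpha)T\varepsilon$. Letting $\alpha\to0$ completes the proof. ∎

### A.2 Proof of Theorem 3

The lower bound is the one in Section 5, with the event $\mathcal E=\{\phi_a(\hat x-\theta)\le\alpha a\}$.

For the upper bound, we use Theorem 10 of Even-Dar et al. (2006). Given $n$ stochastic arms with rewards in $[0,1]$ and $\varepsilon',\delta'\in(0,1/2)$, Median Elimination makes $O(n\varepsilon'^{-2}\log(1/\delta'))$ pulls. With probability at least $1-\delta'$, it returns an arm whose mean is within $\varepsilon'$ of the best.

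Note that $\gamma\to0$, while $\gamma^j\ell\to\infty$ and $\gamma^j/h\to\infty$ for every fixed $j$. Rounding a point to $\mathcal G'$ changes $f$ by at most $(d\gamma)^\beta\varepsilon=o(\varepsilon)$.

**The budget.** A sup-norm ball of radius $2h$ contains $O(\gamma^{-d})$ points of $\mathcal G'$. So there are $O(\gamma^4h^{-d})$ finalists. Step 4 uses $O(\gamma^2h^{-d}\ell/\varepsilon^2)=O(\gamma^2T)$ pulls, which is eventually at most $\gamma T$.

**The best grid point.** Let $g^*$ maximize $f$ on $\mathcal G'$. For every $g$,
$$\bar f(g):=\mathbb E\hat f(g)=\int k(z)f(\Pi(g+z))\,dz\ge f(g)-b_0 .$$
Apply Lemma 3 with $w=Ak(z_t-g^*)$ and $\lambda=\sqrt{8\ell/(v_0T)}$. Here $\mathbb Ew^2=Av_0$ and $\lambda Ak(0)=O(\varepsilon)$. By the Chernoff bound, with probability at least $1-\delta/3$,
$$\bar f(g^*)-\hat f(g^*)\le\frac{\ell+\log3}{\lambda T_1}+(1+o(1))\frac{\lambda v_0}8=(1+o(1))\sqrt{\frac{v_0\ell}{2T}} .$$
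On this event, Lemma 1 gives
$$\hat f(g^*)\ge\max f-(1+o(1))\varepsilon.\tag{9}$$

**Sets of $m$ points.** Fix $S\subset\mathcal G'$ with $|S|=m$. For every $z$,
$$\frac1m\sum_{g\in S}k(z-g)\le\frac{k(0)\,O(\gamma^{-d})}m=O(\gamma^{-2d-4}).$$
By Hoeffding's inequality and $T\varepsilon^2\asymp\ell h^{-d}$, the bound
$$\frac1m\sum_{g\in S}\big(\hat f(g)-\bar f(g)\big)\le\gamma\varepsilon\tag{10}$$
fails with probability at most $\exp(-c\gamma^{4d+10}\ell h^{-d})$, for a constant $c>0$. The quantity $\gamma^{4d+10}\ell h^{-d}$ is of larger order than both $\ell$ and $|\mathcal G'|=O(\gamma^{-d}h^{-d})$. There are at most $2^{|\mathcal G'|}$ sets. So eventually (10) holds for all $S$ with probability at least $1-\delta/3$.

**Conclusion.** Suppose that both events occur. If $g^*\in\hat S$, then $g^*$ is a finalist. Otherwise $\hat f\ge\hat f(g^*)$ on $\hat S$, and (9) and (10) give
$$\frac1m\sum_{g\in\hat S}\bar f(g)\ge\max f-(1+o(1))\varepsilon .$$
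The left side is an average of $f$ over points of $\mathcal X$ within distance $h$ of $\hat S$. One of those points has at least this value, and its nearest grid point is a finalist. In both cases some finalist has error at most $(1+o(1))\varepsilon$. Step 4 loses at most another $\gamma\varepsilon$, with probability at least $1-\delta/3$. ∎

### A.3 Proof of Theorem 4

For $d\ge2$, the following lemma replaces Lemma 2.

**Lemma 6.** There is a type $(b,v,W)$ satisfying (3) and $b+\sqrt{v\ell/(2T)}=(\kappa+o(1))\varepsilon$ such that every $\pi$ has a smoothing of this type.

*Proof of part (a).* The lower bounds in Sections 5 and A.1 hold in every dimension. The upper bounds follow by using Lemma 6 in (7) and in Section A.1. Finally, let $n=p+1\ge3$. Then
$$(n+1)\log\kappa\le1-\frac1{2n}+\frac1{3n^2}-\log2\le0.307-\frac7{18n}\le0.045(n+1),$$
where the last step is the AM–GM inequality. So $\kappa\le e^{0.045}<1.05$. ∎

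*Proof of part (b).* Measure lengths in units of $h$, and measure mean rewards from $1/2$ in units of $\varepsilon$. The domain becomes $[0,1/h]^2$ and the Lipschitz constant becomes $1$.

**A Fourier identity.** Integrating $(1-\|z\|)_+^2$ over $z_2$ gives $\frac23(1-3z_1^2+2|z_1|^3)$ for $|z_1|\le1$. Integration by parts and scaling then give
$$\frac32\int_{\mathbb R^2}(r-\|y-\theta\|)_+^2\cos(\omega\theta_1)\,d\theta=r^4\,\Phi(r\omega)\cos(\omega y_1),\tag{11}$$
where $\Phi(2x)=3x^{-4}\sin x\,(\sin x-x\cos x)$ and $\Phi(0)=1$.

Fix $\omega=2x_0$, where $x_0>0$ solves $\tan x_0=x_0$. Then $\Phi(\omega)=0$ and $\Phi'(\omega)\ne0$. Also $\Phi(2\omega)\ne0$, because $\sin2x_0\neq0$ and $\sin2x_0-2x_0\cos2x_0=2x_0^3/(1+x_0^2)$.

Choose $\sigma\in(0,1]$ so that $a_1=\sigma/(\omega\Phi'(\omega))$ satisfies $|a_1|\le1/2$. Put $a_2=\sigma/(2\Phi(2\omega))$ and $\tau=\sigma/640$. Let $\zeta>0$ be a sufficiently small constant.

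**The environments.** Let $\mathcal S=\{y:y_1\le y^\circ\}$ be a strip covering a fraction $\frac14+o(1)$ of the domain, with $\cos(\omega y^\circ)=0$. Put $\psi(y)=\cos(\omega y_1)\mathbf 1_{\mathcal S}(y)$. For a number $u\in[-2,2]$ chosen below, define
$$f_0=\zeta\psi,\qquad f_\theta(y)=\max\{f_0(y),\ 1+\zeta u-\|y-\theta\|\}.$$
These functions are 1-Lipschitz, and
$$(f_\theta-f_0)(y)=(r(y)-\|y-\theta\|)_+,\qquad r(y)=1+\zeta(u-\psi(y))\le2 .$$

Run the learner on $f_0$. Let $\alpha$ be the fraction of plays in $\mathcal S$ and let $\bar\psi=\frac1T\sum_t\psi(x_t)$, so that $|\bar\psi|\le\alpha$. Distinguish the cases $\alpha<\frac18$, $\alpha>\frac38$ and $\alpha\in[\frac18,\frac38]$. By the pigeonhole principle, we can fix one case and a deterministic $u$ such that the event
$$\mathcal A=\{\text{that case occurs, and }\tau\le u-\bar\psi\le2\tau\}$$
has probability at least $\tau/9$.

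**The prior.** In the three cases, respectively, let
$$\varpi=4\cdot\mathbf 1_{\mathcal S},\qquad\varpi=\tfrac43\cdot\mathbf 1_{\mathcal S^c},\qquad\varpi(\theta)=1+\mathbf 1_{\mathcal S}(\theta)\big(a_1\cos\omega\theta_1+\zeta a_2\cos2\omega\theta_1\big).$$
Draw $\theta$ with density proportional to $\varpi$ on the domain with the band $|\theta_1-y^\circ|\le2$ removed. The density there is $(1+o(1))h^2\varpi$.

Since $r\le2$, a play is affected only by centers $\theta$ on its own side of the line $y_1=y^\circ$. Extending the nonnegative formula for $\varpi$ on that side to all of $\mathbb R^2$ can only increase the integral of $(f_\theta-f_0)^2$. As $\ell=\frac43T\varepsilon^2h^2$, the average of $I$ over $\theta$ is at most $(1+o(1))\ell\bar J$. Here $\bar J=\frac1T\sum_tJ(x_t)$, and $J(y)$ is the left side of (11) with $r=r(y)$ and the extended $\varpi$ in place of the cosine.

On $\mathcal A$, the first case gives $\bar J\le\frac12+O(\zeta)$ and the second gives $\bar J\le\frac56+O(\zeta)$. In the third case, (11) and a Taylor expansion give
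$$J=r^4\Big[1+a_1\Phi(r\omega)\psi+\zeta a_2\Phi(2r\omega)(2\psi^2-\mathbf 1_{\mathcal S})\Big]=1+\zeta\Big[4(u-\psi)+\sigma\big(u\psi-\tfrac12\mathbf 1_{\mathcal S}\big)\Big]+O(\zeta^2).$$
On $\mathcal A$ we have $u\bar\psi\le\alpha^2+2\tau$ and $\alpha^2-\alpha/2\le-3/64$. So the average of the last bracket over the plays is at most $10\tau-3\sigma/64=-\sigma/32$.

**Conclusion.** In every case there is a constant $c>0$ such that, on $\mathcal A$, the average of $I$ over $\theta$ is eventually at most $(1-2c)\ell$. By Markov's inequality,
$$\mathbb P_0\big(\mathcal A,\ I\le(1-c)\ell\big)\ge c\tau/9 .$$
The regret of the plays under $f_\theta$, divided by $T\varepsilon$, equals
$$1+\zeta(u-\bar\psi)-\frac1T\sum_t(f_\theta-f_0)(x_t).$$
The last term is nonnegative and has average $O(h^2)$ over $\theta$. So on $\mathcal A$, outside an event of probability $o(1)$, this regret is at least $(1+\zeta\tau/2)T\varepsilon$. Lemma 5 gives the claim with $c_0=\zeta\tau/2$. ∎

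## B Proofs of Supporting Lemmas

### B.1 Proof of Lemma 1

The set $\{\rho\le u\}$ has volume $V(u/L)^p$. Hence
$$\int\phi_a=\int_0^aV(u/L)^p\,du,\qquad\int\phi_a^2=\int_0^a2(a-u)V(u/L)^p\,du .$$
Together with (1) and $h^d=(\varepsilon/L)^p$, this gives every claim but the last. On the support of $k$ we have $\rho=\varepsilon-\phi_\varepsilon$, so $b_0=\varepsilon-\int\phi_\varepsilon^2/\int\phi_\varepsilon$. Also $v_0\ell/(2T)=v_0\int\phi_\varepsilon^2=(\int\phi_\varepsilon^2/\int\phi_\varepsilon)^2$. The last claim follows. ∎

### B.2 Proof of Lemma 2

The pair $(S,U)$ has density
$$\tilde k(s,u)=k(u-s)+k(u+s)+k(2-u-s)$$
on $[0,1]^2$. This density is symmetric, so $U$ is uniform. At most two of its terms are nonzero, so $\tilde k\le2k(0)=(p+1)/h$.

**Weights and variance.** The weight $w_g(u)$ is the average of $\tilde k(\cdot,u)$ over the interval $Q^{-1}(g)$, which has length $\pi(g)$. This gives the bound on $w_g$. By Jensen's inequality, $\sum_g\pi(g)v_g\le\iint\tilde k^2$. The integral $\int\tilde k(s,u)^2du$ equals $v_0$ for $s\in[h,1-h]$, and it is at most $(p+1)/h$ for other $s$. Hence $\iint\tilde k^2\le v_0+2(p+1)$.

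**Bias.** Extend $Q$ to an even function $\bar Q$ of period 2, so that $Q(U)=\bar Q(S+Z)$. Since $k$ and $\bar Q$ are even,
$$\mathbb E\rho\big(Q(S)-Q(U)\big)=\int k(z)\,\frac12\int_{-1}^1L\,|\bar Q(s+z)-\bar Q(s)|^\beta\,ds\,dz .$$
The function $Q$ is monotone with values in $[0,1]$, so the jumps of $\bar Q$ in one period have total size at most 2. A given jump lies between $s$ and $s+z$ for a set of $s$ of measure $|z|$, modulo 2. Therefore
$$\frac12\int_{-1}^1|\bar Q(s+z)-\bar Q(s)|\,ds\le|z| .$$
By concavity of $t\mapsto t^\beta$, the bias is at most $\int k(z)L|z|^\beta dz=b_0$. ∎

### B.3 Proof of Lemma 3

Apply $e^x\le1+x+\frac12x^2e^{|x|}$ to $x=-\lambda w(Y-\frac12)$, which satisfies $|x|\le\lambda w/2$. Take expectations and use $\log(1+y)\le y$. ∎

### B.4 Proof of Lemma 4

For probability vectors $\mu$ and $\pi$, let $B(\mu,\pi)=\sum_g\big(\sqrt{\mu(g)}-\sqrt{\pi(g)}\big)^2/\sqrt{\pi(g)}$. Expanding the squares and using the update rule,
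$$B(\mu,\pi_t)-B(\mu,\pi_{t+1})-B(\pi_{t+1},\pi_t)=\big\langle\mu-\pi_{t+1},\ \pi_t^{-1/2}-\pi_{t+1}^{-1/2}\big\rangle=\eta\langle\mu-\pi_{t+1},s_t\rangle .$$

The assumptions give $\pi_t(g)s_t(g)^2\le W$, and hence $\eta\sqrt{\pi_t(g)}\,|s_t(g)|\le1/2$. Write $y=\sqrt{\pi_{t+1}}-\sqrt{\pi_t}$ coordinatewise. Then
$$\begin{aligned}\eta\langle\pi_{t+1}-\pi_t,s_t\rangle-B(\pi_{t+1},\pi_t)&=\sum_g\Big(\eta s_t\big(2y\sqrt{\pi_t}+y^2\big)-\frac{y^2}{\sqrt{\pi_t}}\Big)\\&\le\sum_g\Big(2\eta s_ty\sqrt{\pi_t}-\frac{y^2}{2\sqrt{\pi_t}}\Big)\\&\le2\eta^2\sum_g\pi_t^{3/2}s_t^2\le2\eta^2\sqrt W .\end{aligned}$$
The last step uses $\sqrt{\pi_t}\,|s_t|\le\sqrt W$ and $\sum_g\pi_t|s_t|\le1$.

Combine the two displays and sum over $t$, with $\mu$ the point mass at $g$. Since $B(\mu,\pi_1)\le2\sqrt N$, the sum in the lemma is at most $2\sqrt N/\eta+2\eta T\sqrt W$. ∎

### B.5 Proof of Lemma 5

Put $\Delta_t=(f_\theta-f_0)(x_t)$ and $\xi_t=\frac{Y_t-f_0(x_t)}{f_0(x_t)(1-f_0(x_t))}$, so that $|\xi_t|=2+o(1)$. The likelihood ratio of $f_\theta$ to $f_0$ is $\prod_t(1+\Delta_t\xi_t)$. Its logarithm is at least $M-(1+o(1))I$, where $M=\sum_t\Delta_t\xi_t$.

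Keep only the terms of $M$ for which $2\sum_{j\le t}\Delta_j^2\le\ell$. Under $\mathbb P_0$, they form a centered martingale of variance $O(\ell)$, whose final value equals $M$ on $\{I\le\ell\}$. By Chebyshev's inequality, $\mathbb P_0(I\le\ell,\ M<-c\ell/2)=o(1)$. So the probability of $\mathcal E$ under $f_\theta$, averaged over the prior, is at least
$$(c-o(1))\,e^{-(1-c/2+o(1))\ell}.$$
This eventually exceeds $e^{-\ell}$. ∎

### B.6 Proof of Lemma 6

Define $r$ by $Lr^\beta=\frac{p+1}{p+2}\kappa\varepsilon$. Then $r\asymp h$, and eventually $r\le1/2$. Let $G\sim\pi$ and $X=G+Z$, where $Z$ is independent and uniform on the ball of radius $r$. Let $\mu$ be the density of $X$ on $\mathcal X_r=[-r,1+r]^d$.

**A smoothing with large weights.** First take $U=X$ and $x(U)=\Pi(X)$. The weights are $w_g(X)=\mathbf 1\{\|X-g\|\le r\}/(Vr^d\mu(X))$. Hence
$$\sum_g\pi(g)v_g=\mathbb E\frac1{Vr^d\mu(X)}\le v:=\frac{(1+2r)^d}{Vr^d},\qquad\mathbb E\rho(G-\Pi(X))\le\mathbb E\rho(Z)=\frac{p\,\kappa\varepsilon}{p+2}.$$
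By Lemma 1 and the definition of $\kappa$,
$$\frac{v\ell}{2T}=(1+o(1))\frac{2\varepsilon^2}{(p+1)(p+2)}\Big(\frac{p+2}{(p+1)\kappa}\Big)^p=(1+o(1))\Big(\frac{2\kappa\varepsilon}{p+2}\Big)^2 .$$
These are the required bias and variance. It remains to bound the weights where $\mu$ is small.

**Merging rare outcomes.** Let $\zeta=\sqrt{\varepsilon+1/\ell}$. The set $\{\mu<\zeta2^{-d}\}$ has probability at most $\zeta$. Since $X$ has no atoms, this set lies in a set $E\subset\mathcal X_r$ of probability exactly $\zeta$.

Let $H:[0,1]\to\mathcal X_r$ be a Hilbert curve, which is surjective and satisfies $\|H(s)-H(t)\|\le C|s-t|^{1/d}$. Order the points of $E$ by their first visit time. Cut $E$ into $n=\lceil r^{-d}\rceil$ consecutive pieces $E_j$, each of probability $\zeta/n$. Then $\sum_j\operatorname{diam}(E_j)^d\le C^d$.

Pick $e_j\in E_j$. Set $U=e_j$ if $X\in E_j$, and $U=X$ if $X\notin E$. Play $\Pi(U)$. This changes the three parameters as follows.

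- The new weights are conditional expectations of the old ones given $U$. By Jensen's inequality, the variance bound $v$ still holds.
- By subadditivity of $\rho$ and concavity, the bias grows by at most $\frac\zeta n\sum_jL\operatorname{diam}(E_j)^\beta\le\zeta L(Cr)^\beta=o(\varepsilon)$.
- The weights are at most $2^d/(\zeta Vr^d)$ outside $E$, and $w_g(e_j)=\mathbb P(U=e_j\mid G=g)/\mathbb P(U=e_j)\le n/\zeta$.

We may therefore take $W\asymp h^{-d}/\zeta$, which satisfies (3). ∎
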